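# Local Generation Bias on Regular Grammars: A Classification, with Exact Hallucination Rates for Strongly Connected Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models often draw each symbol of a text correctly and still break the rule that ties the symbols together. Lu et al. (2025) traced this to a local generation bias, which they analyzed for pairwise independent symbols. This paper classifies all regular languages by the effect of local denoising. The data are uniformly random valid words of large length $L$, rendered with distinct fixed glyphs, and the sampler is the continuous-time reverse diffusion. For the score-matching optimum among denoisers of bounded radius, there are three cases, which can be decided from the automaton:

1. Radius $O(\log L)$ reproduces the data distribution.
2. Every radius from $C\log L$ to $L/5$ produces locally correct text that is invalid with constant probability.
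3. Every radius up to $L^{0.49}$ misses the distribution in total variation.

For strongly connected automata we also derive the bias itself. Any bounded denoiser of interaction order at most $\varepsilon L$ whose total loss is within $o(1)$ of the best local denoiser's, or lower, is close to it in mean square. Its hallucination rate has an explicit limit. With one accepting state the limit is $1-1/k$, where $k$ is the rank of the automaton. The same conclusions hold for fully connected ReLU networks trained on the population loss in the kernel regime, at all training times from quasi-polynomial to nearly exponential.

## 1 Introduction

Diffusion models learn the shapes of symbols long before they learn how symbols may be combined. Lu et al. (2025) isolated this failure on synthetic text. Their denoisers treated each symbol almost on its own, even when the architecture could see the whole image. On parity strings of length 16, about half of the samples stayed invalid throughout training. On Dyck words, which look harder, the errors faded.

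Their theory covers binary symbols that are uniform and pairwise independent, and it follows a surrogate loss through the early phase of training. Neighboring symbols in text, however, are strongly dependent. A model can learn those dependencies and combine them over many sampling steps, and this may or may not enforce the global rule. The following question is therefore left open.

***Which grammars survive local generation, and how often does a model hallucinate on those that do not?***

We study this question for regular grammars. The central quantity is the **rank** of the automaton. Imagine a reader who starts in the middle of a text without knowing the current state. The rank is the number of states that remain possible however long the reader continues. Bounded-depth Dyck words have rank one, since a long run of opening brackets reveals the stack. Parity has rank two.

For a strongly connected automaton, score matching within the classes studied below learns the set of possible states and loses track of which member is the true one. The missing information is a checksum, possibly a non-commutative one. In this sense parity is the model for every such failure, whether or not the symbols are pairwise independent.

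The paper makes three contributions.

**A Classification of Regular Grammars.** Theorem 5.1 places every regular language, after splitting by length modulo a constant, in one of three cases. It identifies exactly when the best denoiser of logarithmic radius generates the correct distribution.

**Exact Rates under a Global Receptive Field.** For strongly connected automata, Theorem 5.2 shows that allowing interactions among any $\varepsilon L$ tokens leaves the optimum essentially local. It also computes the limiting hallucination rate.

**A Training Result and a Remedy.** For the same grammars, Theorem 5.4 proves that population gradient flow in the kernel regime reaches this local solution and stays there for nearly exponential time, although the network can represent a correct denoiser. Corollary 5.5 shows that annotating the data with automaton states removes the hallucination of local denoisers.

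## 2 Related Work

**Hallucination and Rule Learning.** The starting point is Lu et al. (2025). Wang, Finn and Liu (2026) measure when generative models acquire parity rules. Bardone, Merger and Goldt (2026) analyze how simple denoisers learn low-order statistics before high-order ones. Kumar et al. (2026) connect hardness of learning with distributions that are locally indistinguishable. We use that idea too, and construct an indistinguishable partner for every strongly connected automaton.

**Local Diffusion Models.** Kamb and Ganguli (2025) describe convolutional models through optimal local denoisers. The closest general result is that of Hu et al. (2025): local denoising is accurate if conditional mutual information decays quickly at every noise level (see also Zhang et al., 2026). Locality estimates are known for Gibbs measures under temperature assumptions (Zhang and Gopalakrishnan, 2025) and in log-concave settings (Gottwald et al., 2025). Grammars have hard constraints and hidden states. We determine when local denoising succeeds for them, and identify the generated distribution when a checksum makes it fail.

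Limits of finite-window and finite-round generators appear in Najafgholizadeh and Afsharchi (2026), arXiv:2612.06473 and arXiv:2612.09773. The proof of our third case uses the familiar argument that distant outputs of a local generator are nearly independent. I know of no earlier classification of regular languages for score-matched diffusion.

**Tools.** Rank and minimal images are classical in automata theory (Berstel, Perrin and Reutenauer, 2010). Contraction by positive matrices is the standard route to filter stability (Atar and Zeitouni, 1997; Le Gland and Mevel, 2000). Stability can fail for noiseless observations (Kaijser, 1975), and we need a rate that is uniform in the noise level. We obtain it with the path exchange of Karlin and McGregor (1959). The preference of kernel methods for low-degree functions is also well known (Ghorbani et al., 2021).

## 3 Notations

We write $|\cdot|$ for the Euclidean norm, the size of a set and the length of a word. For a law $\mu$ on words, $\mu_S$ is its marginal on the positions $S$. TV and KL denote total variation and relative entropy. Logarithms are natural.

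Positive constants $c,C$ may change from line to line. They depend on the automaton, the glyphs, the constant $C_T$ of Section 5.1 and, where relevant, the kernel. They never depend on $L$ or on the noise level. All results concern sufficiently large $L$.

## 4 Regular Text Distributions

### 4.1 Formulation

Fix an alphabet $\Sigma$ of size $K\ge2$ and glyphs $g:\Sigma\to\mathbb R^d$. Assume $|g(a)|\le1$, and that distinct glyphs are at distance at least $\delta>0$. A word $x$ is rendered as $g(x)=(g(x_1),\dots,g(x_L))$.

A grammar is given by the minimal deterministic automaton of an infinite regular language. Its dead state is removed, so some transitions may be undefined. We use the following **normal form**:

- Each state carries a clock value in $\mathbb Z_M$. The start state has clock $0$, and each transition adds $1$.
- All accepting states have the same clock.
- Every strongly connected component containing a cycle has period $M$.

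Every regular language splits by length modulo some $M$ into such grammars and a finite set (Lemma A.1). The length $L$ ranges over the accepting residue class. The data distribution $p$ is uniform on accepted words of length $L$, which we call *valid*.

### 4.2 The Rank of a Grammar

Let $\lambda$ be the spectral radius of the automaton's adjacency matrix. A strongly connected component is *dominant* if its own spectral radius is $\lambda$. For a dominant component $\mathcal C$, let $F(\mathcal C)$ be the set of words readable inside $\mathcal C$ from some state of clock $0$.

The grammar is **homogeneous** if no path visits two dominant components and all the sets $F(\mathcal C)$ coincide. Every strongly connected automaton is homogeneous.

For a homogeneous grammar, keep only the transitions inside dominant components. Let $D_0$ be the set of dominant states of clock $0$. For a set of states $U$, let $Uw$ be the set of states reached from it by reading $w$. The **rank** is
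$$k=\min\{|D_0w| : D_0w\neq\emptyset\}.$$

The **image graph** has as vertices the sets $D_0w$ of size $k$. It has an edge $U\to Ua$ labeled $a$ whenever $Ua\ne\emptyset$. This graph is strongly connected, and each edge acts as a bijection between two sets of $k$ states (Lemma A.2). Homogeneity and rank are both computable from the automaton.

### 4.3 The Relaxed Distribution

Suppose the automaton is strongly connected. Choose a vertex $U_0$ containing the start state. Let $\varphi(U)$ be the fraction of states in $U$ that are accepting, with $\varphi(\emptyset)=0$. The **relaxation** of $p$ is
$$\nu(x)\propto\varphi(U_0x).\tag{1}$$
It tracks the set of $k$ candidate states and ignores which one is correct.

Let $\pi$ be the left Perron vector of the image graph, and define
$$h=1-\frac{\sum_U\pi(U)\varphi(U)^2}{\sum_U\pi(U)\varphi(U)}.\tag{2}$$
With one accepting state, $\varphi\in\{0,1/k\}$ and so $h=1-1/k$.

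In general, $h=0$ if and only if $k=1$. Indeed, if $k\ge2$, minimality gives a word that distinguishes two states of a vertex. That word leads to a vertex with $0<\varphi<1$.

| Grammar | $k$ | $h$ |
|---|---|---|
| Dyck words of a fixed maximum depth | 1 | 0 |
| Words from a finite dictionary, each followed by a space | 1 | 0 |
| Even number of 1s | 2 | 1/2 |
| Even number of 1s, no two adjacent | 2 | 1/2 |
| Digit sum divisible by ten | 10 | 9/10 |

The fourth grammar has strongly dependent neighbors, yet it has the same rate as parity.

## 5 Local Generation on Regular Grammars: Main Results

### 5.1 Preliminaries

We index noise by the signal-to-noise ratio $t\in(0,T]$, where $T=C_T\log L$ and $C_T$ is a sufficiently large fixed constant. For $X\sim\mu$ and a Brownian motion $W$, set
$$Y_t=t\,g(X)+W_t .$$
Then $Y_t/\sqrt{t(1+t)}$ is the usual noised input with $\bar\alpha=t/(1+t)$.

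A *denoiser* is a bounded measurable prediction $f(y,t)\in\mathbb R^{dL}$ of the clean signal. Its loss and norm are
$$R_\mu(f)=\int_0^T\mathbb E|f(Y_t,t)-g(X)|^2dt,\qquad \|f\|_\mu^2=\int_0^T\mathbb E|f(Y_t,t)|^2dt .$$
Both are summed over all $L$ positions.

The unrestricted minimizer is $m^\mu=\mathbb E[g(X)\mid Y_t]$, and $R_\mu(f)-R_\mu(m^\mu)=\|f-m^\mu\|_\mu^2$. The minimizer among denoisers of **radius** $r$ is
$$m^{\mu,r}_i=\mathbb E\big[g(X_i)\mid Y_t^j,\ |j-i|\le r\big].$$

The sampler solves $dY=f(Y,t)\,dt+dW$ from $Y_0=0$, and rounds each token of $Y_T/T$ to the nearest glyph. This is the reverse diffusion in stochastic localization coordinates (Montanari, 2023). Let $Q_f$ be the law of the output word, and let $\mathrm{Hal}(f)$ be the probability that this word is invalid.

### 5.2 The Automaton Decides Whether Local Generation Succeeds

**Theorem 5.1.** *Fix a regular grammar in normal form, and let $f=m^{p,r}$.*

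1. *If the grammar is homogeneous of rank one, then $\mathrm{TV}(Q_f,p)=O(1/L)$ for all $C\log L\le r\le L/5$.*
2. *If it is homogeneous of rank at least two, then $\mathrm{Hal}(f)\ge c$ for all $C\log L\le r\le L/5$. Nevertheless, on every interval of length at most $L/2$, the marginals of $Q_f$ and $p$ are within $O(1/L)$ in total variation.*
3. *If it is not homogeneous, then $\mathrm{TV}(Q_f,p)\ge c$ for all $r\le L^{0.49}$.*

The second case is text hallucination in a strong form. Either half of a generated word looks like data, while the whole word breaks the rule with constant probability. The third case contains global choices such as $a^*\cup b^*$, and counting rules such as "exactly five occurrences of $c$".

### 5.3 A Global Receptive Field Does Not Remove the Bias

We now stop imposing locality. A denoiser has **order** at most $n$ if, at each $t$, it is a sum of functions that each depend on at most $n$ tokens. Those tokens may lie anywhere, and every output may depend on every input.

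Write $m_{\rm loc}=m^{p,r}$ for $r=\lceil C\log L\rceil$, with $C$ sufficiently large.

**Theorem 5.2.** *Suppose the automaton is strongly connected. There is $\varepsilon>0$ with the following property. Let $f$ have order at most $\varepsilon L$ and satisfy $|f|\le e^{\varepsilon L}$. If $R_p(f)\le R_p(m_{\rm loc})+\eta$ for some $\eta\ge0$, then*
$$\|f-m_{\rm loc}\|_p\le\sqrt{2k}\,\Big(\sqrt\eta+\frac2L\Big),\qquad \mathrm{TV}(Q_f,\nu)\le\sqrt\eta+\frac2L,$$
$$|\mathrm{Hal}(f)-h|\le\sqrt\eta+\frac3L .$$

The denoiser $m_{\rm loc}$ belongs to this class, so the theorem applies to every near-minimizer in it. When $k\ge2$, better optimization within the class drives the hallucination rate to $h>0$. The linear order is optimal up to a constant, because $m^p$ has order at most $L$ and generates $p$ up to $1/L$.

Even without a restriction on order, the loss gives little reward for leaving the local solution.

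**Proposition 5.3.** *If the automaton is strongly connected, then*
$$R_p(m_{\rm loc})-R_p(m^p)\le2\log k+o(1),\qquad \int_0^{c\log L}\mathbb E_p|m^p-m_{\rm loc}|^2dt=O(L^{-2}).$$

Thus the checksum is worth a bounded amount of loss in total, however long the text is. Almost all of that amount lies at noise variance $O(1/\log L)$.

### 5.4 Training Stays Local for Nearly Exponential Time

We next train a fully connected network in the kernel regime. As in Lu et al. (2025), each noise level has its own network and follows population gradient flow. Here the flow runs on the true squared loss.

To place the input on a sphere, take a token of $Y_t/\sqrt{t(1+t)}$, clip its coordinates to $[-\log L,\log L]$, and divide by $\sqrt{2d}\log L$. Call the result $v_j$, and set
$$\psi_j=\big(v_j,\sqrt{1-|v_j|^2}\big),\qquad u=L^{-1/2}(\psi_1,\dots,\psi_L).$$

Fix a kernel $\sum_{n\ge0}a_n\langle u,u'\rangle^n$ with
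$$\sum_n a_n\le1,\qquad a_n\ge e^{-C(n+1)^2}.\tag{3}$$
Up to a constant rescaling, (3) holds for the neural tangent kernel (Jacot et al., 2018) of a ReLU network with any fixed positive number of hidden layers and a constant bias input. Appendix A.6 checks this.

The model is $f_\theta(u)=\sum_n\sqrt{a_n}\,\theta_nu^{\otimes n}$, with the Hilbert–Schmidt norm on $\theta$. At each $t$, run gradient flow on $\mathbb E_p|f_\theta-g(X)|^2$ from $\theta=0$. Let $f_\tau$ be the resulting denoiser at training time $\tau$.

**Theorem 5.4.** *Suppose the automaton is strongly connected and (3) holds. Uniformly over*
$$\exp(\log^{11}L)\le\tau\le\exp(L/\log^4L),$$
*we have*
$$\|f_\tau-m_{\rm loc}\|_p=O(1/L),\qquad \mathrm{TV}(Q_{f_\tau},\nu)=O(1/L),\qquad \mathrm{Hal}(f_\tau)=h+O(1/L).$$
*In contrast, $\limsup_{\tau\to\infty}\mathrm{TV}(Q_{f_\tau},p)=O(1/L)$.*

The network has no built-in notion of neighboring tokens, and it eventually learns the whole grammar. Its locality and its hallucination rate on this long plateau therefore come from training.

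### 5.5 Annotating the State Removes the Hallucination

**Corollary 5.5.** *Suppose the automaton has exactly one dominant component. Annotate each letter with the state reached after reading it, and give distinct glyphs to the annotated letters. Sample with the optimal denoiser of radius $\lceil C\log L\rceil$ for the annotated data, and then discard the annotations. The output law is within $O(1/L)$ of $p$ in total variation.*

*Proof.* Annotation only relabels the edges, so it preserves the normal form and the dominant component. The automaton remains minimal, since words that distinguished states still do so after annotation. One annotated letter determines the next state, so the rank is one. Annotated valid words correspond bijectively to valid words. Theorem 5.1(1) now applies. ∎

## 6 Discussion

**Does the rate persist with finitely many examples?** For local denoisers and strongly connected automata, it does. Minimize the denoising loss of the empirical law of $n$ words over denoisers of radius $r=\lceil C\log L\rceil$. The expected total variation error of each window marginal is at most $\sqrt{K^{2r+1}/n}$. The expected excess loss over $m_{\rm loc}$ is then at most $8TL\sqrt{K^{2r+1}/n}$. For a sufficiently large polynomial $n$, Theorem 5.2 applies with $\eta=L^{-2}$, with probability at least $1-1/L$.

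**What is not covered?** The automaton is fixed, and the constants may be large for a large automaton. Unbounded-depth Dyck words are not regular, so the table gives an analogue of the Dyck experiment of Lu et al., not a model of it. Locality is proved in mean square, and we make no claim about their Jacobian ratio. Theorem 5.4 does not treat feature learning or memorization of a small dataset. In the third case of Theorem 5.1, the proof does not decide whether the error consists of invalid words or of wrongly weighted valid ones.

## 7 Conclusion

Score-matched local diffusion reproduces a regular grammar at logarithmic radius exactly when the grammar is homogeneous of rank one. For strongly connected automata, local denoisers, global denoisers of order $\varepsilon L$ and kernel networks on their training plateau all generate the same relaxed distribution when trained as above. Its hallucination rate is computed from the automaton by (2).

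## A Appendix

### A.1 The Image Graph

**Lemma A.1.** *For every regular language there is an $M$ such that, for each residue, the words with that length modulo $M$ form a finite set or a grammar in normal form.*

*Proof.* Take a deterministic automaton for the language. Let $M$ be a common multiple of the periods of its cyclic components, and form the product with a counter modulo $M$. A state on a cycle of the product has closed walks of all large lengths divisible by $M$.

Restrict acceptance to one counter value, remove useless states and minimize. Merged states have equal clocks, because the lengths of the words accepted from a state determine its clock. A sufficiently repeated cycle of the minimal automaton lifts to a walk containing a closed walk of the product. Hence every cyclic component still has period $M$. ∎

In the rest of A.1, and in A.2 and A.3, the grammar is homogeneous.

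**Lemma A.2.**

(a) *If a letter is readable from one state of a vertex $U$, it maps $U$ bijectively onto a vertex. Every vertex meets every dominant component, and every dominant state lies in a vertex.*

(b) *Some word $w_*$ is readable from a vertex of clock $0$, and sends all clock-$0$ vertices that can read it to the same vertex.*

(c) *There is $\ell\ge1$ with the following property. Let $s\in U$ and $s'\in U'$ lie in the same component, and let $n\ge\ell$ be compatible with their clocks. Then some word of length $n$ sends $U$ to $U'$ and $s$ to $s'$.*

*Proof.* (a) A nonempty set $Ua$ has at most $k$ elements, and has at least $k$ by the definition of rank. A vertex meets every dominant component because the sets $F(\mathcal C)$ coincide. Following paths inside a component then carries a vertex over any of its states.

(b) Take $w_*$ with $|D_0w_*|=k$. Every nonempty $Uw_*$ with $U\subseteq D_0$ is a subset of $D_0w_*$ of size $k$. By (a), at least one is nonempty.

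(c) Write $U'=D_0w'$ and $s'=s''w'$ with $s''\in D_0$. The component has period $M$, so a word $v$ of any large compatible length leads from $s$ to $s''$. Then $Uvw'$ is a nonempty subset of $U'$, and so equals $U'$. ∎

It follows that $k_{\mathcal C}=|U\cap\mathcal C|$ does not depend on $U$. The image graph is strongly connected with period $M$. Its spectral radius is $\lambda$, since a vertex reads the same words as each of its states.

Let $P_n(U,U')$ count its paths of length $n$. For compatible clocks, the Perron–Frobenius theorem gives
$$P_n(U,U')=\lambda^n\rho(U)\pi(U')\big(1+O(e^{-cn})\big),\tag{4}$$
where $\rho$ is a suitably normalized right Perron vector.

Put $\vartheta=1-K^{-\ell}$.

**Lemma A.3.** *Fix a path of the image graph outside $J$ disjoint intervals of length $\ell$, including the vertices at their ends. Fill the intervals independently with uniform connecting paths. A state of the initial vertex lying in $\mathcal C$ is then carried to a state whose law is within $\vartheta^J$, in total variation, of uniform on $U_{\rm end}\cap\mathcal C$.*

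*Proof.* Each interval applies a random bijection, so its transition matrix is doubly stochastic. By Lemma A.2(c), its entries within $\mathcal C$ are at least $K^{-\ell}$. It therefore preserves the uniform law and contracts total variation by $\vartheta$. The fixed parts of the path act as bijections. ∎

Condition a uniform path on every $\ell$-th vertex and apply the lemma. This shows that, for $s,s'\in\mathcal C$, the number of words of length $n$ sending $(U,s)$ to $(U',s')$ is
$$k_{\mathcal C}^{-1}\lambda^n\rho(U)\pi(U')\big(1+O(e^{-cn})\big).\tag{5}$$

### A.2 Locality at Every Noise Level

A *chain law with margin $n_0$* is defined as follows. Choose a prefix $u$ and a suffix $v$, each of length $n_0$, and a path of the image graph from time $n_0$ to time $L-n_0$. Clocks agree with times. The joint weight is $\mathsf a(u,U_{n_0})\,\mathsf b(U_{L-n_0},v)$, for arbitrary nonnegative functions $\mathsf a,\mathsf b$ with positive total weight. The output is $u$, then the label of the path, then $v$. The relaxation (1) is a chain law with margin $0$.

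**Lemma A.4.** *For every chain law $\nu$, every $t>0$, every position $i$ and every $r\ge2n_0$,*
$$\mathbb E_\nu|m^\nu_i-m^{\nu,r}_i|^2\le Ce^{-c(r-2n_0)}.$$
*The constants do not depend on $\mathsf a$, $\mathsf b$ or $t$.*

*Proof.* Write $Y_t^j=tg(X_j)+\sqrt t\,\xi_j$.

**Good blocks.** Choose an integer $q$ with $\delta^2q/4\ge4\ell+1$. Since $\delta\le2$, we have $q/2>2\ell$. Choose a block length $b$ divisible by $M$, with room for $q$ slots of length $|w_*|$. Blocks and slots start at clock $0$. The slots are at distance at least $\ell$ from each other and from the ends of the block.

Call a block *good* if $X$ has $w_*$ in every slot and $|\xi_j|\le1$ throughout the block. Given the vertices at the ends of disjoint blocks, their paths are independent and uniform. By Lemma A.2, each pair of end vertices admits a path that fills every slot with $w_*$. So, conditionally, the blocks are good independently, each with probability at least some $c_0>0$.

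**A bound that is uniform in $t$.** Consider a good block with true label $x$. Give a path with label $x'$ its likelihood relative to $x$, namely
$$\exp\Big(-\tfrac t2|g(x')-g(x)|^2+\sqrt t\,\langle g(x')-g(x),\xi\rangle\Big).$$
Let $G(U,U')>0$ be the total weight of the paths from $U$ to $U'$. Call a path *near* if its label differs from $x$ in fewer than $q/2$ positions.

For any $U,U'$, rerouting the first and last $\ell$ steps of the true path gives a near path. Its log-weight is at least $-4\ell t-2b\sqrt t$. A path that is not near has log-weight at most $-(4\ell+1)t+2b\sqrt t$. Since $-t+4b\sqrt t\le4b^2$, near paths carry at least a fraction $1/\Gamma$ of $G(U,U')$, where $\Gamma=1+K^be^{4b^2}$.

Two near paths both read $w_*$ in some common slot, so they meet at its end. Exchanging their tails at their first meeting is injective and preserves the product of their weights. Hence
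$$G(U,U')\,G(V,V')\le\Gamma^2\,G(U,V')\,G(V,U').\tag{6}$$

**Forgetting the boundary.** We may assume that $r-2n_0$ exceeds a large constant. Consider a side of $i$ on which the window stops before the end of the word. On that side the window contains a stretch of the path of length at least $r-2n_0$. Fix the vertex at the far end of each such stretch.

Given these vertices and the observations in the window, $X_i$ is independent of the other observations. Both $m_i^\nu$ and $m_i^{\nu,r}$ are therefore averages of the same conditional means. By Lemma A.2(c), these means are defined for every choice of boundary vertices with the correct clocks.

Now change the right boundary vertex only. Under the posterior, the vertices read from right to left form a Markov chain whose kernels do not depend on that boundary vertex. Across a block, the kernel has the form
$$P(U'\to U)\propto\alpha(U)\,G(U,U'),$$
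where $\alpha(U)$ is the total weight to the left of the block. On a good block, (6) shows that any two rows of this kernel are within a factor $\Gamma^2$. The block thus contracts total variation by $\gamma=1-\Gamma^{-2}$.

The left side is symmetric. If the stretches contain $N_-$ and $N_+$ good blocks, then
$$|m_i^\nu-m_i^{\nu,r}|\le2(\gamma^{N_-}+\gamma^{N_+}),$$
where a term is omitted if its side has no boundary vertex. Each count dominates a binomial variable with $\lfloor(r-2n_0)/b\rfloor-1$ trials and success probability $c_0$. Squaring and taking expectations proves the lemma. ∎

### A.3 From the Loss to the Samples

We use two standard facts (Liptser and Shiryaev, 2001, Chapter 7). First, the process $tg(X)+W_t$ with $X\sim\mu$ has the law of the diffusion with drift $m^\mu$. Second, for a bounded drift $f$, the relative entropy of that path law with respect to the one with drift $f$ is $\frac12\|m^\mu-f\|_\mu^2$.

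Rounding recovers $X$ except with probability $LKe^{-T\delta^2/8}\le1/L$. Pinsker's inequality then gives
$$\mathrm{TV}(Q_f,\mu)\le\tfrac12\|f-m^\mu\|_\mu+1/L.\tag{7}$$

**Lemma A.5.** *Let $\nu$ be a chain law with margin $O(\log L)$. Suppose that on every interval of length at most $L/2$ its marginal is within $O(L^{-5})$ of that of $p$. Let $C\log L\le r\le L/5$. If*
$$R_p(f)\le R_p(m^{p,r})+\eta\quad\text{and}\quad|R_p(f)-R_\nu(f)|\le L^{-3},$$
*then $\|f-m^\nu\|_\nu\le\sqrt\eta+1/L$ and $\mathrm{TV}(Q_f,\nu)\le\sqrt\eta+2/L$. Both hypotheses hold for $f=m^{p,r}$ with $\eta=0$.*

*Proof.* Take a denoiser of radius $r$ whose token outputs have norm at most one. Its losses under $p$ and $\nu$ differ by at most $4TL\cdot O(L^{-5})\le L^{-3}$. This proves the last assertion.

Since $m^{p,r}$ is optimal at radius $r$,
$$R_\nu(f)\le R_p(m^{\nu,r})+\eta+L^{-3}\le R_\nu(m^{\nu,r})+\eta+2L^{-3}.$$
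For large $C$, Lemma A.4 gives $R_\nu(m^{\nu,r})\le R_\nu(m^\nu)+L^{-3}$. Thus $\|f-m^\nu\|_\nu^2\le\eta+L^{-2}$, and (7) finishes the proof. ∎

### A.4 Proof of the Classification, Theorem 5.1

Let $\chi$ be the largest number of dominant components on a path. Decomposing paths by components and applying Perron–Frobenius gives three standard counts:

- There are $O(n^{\chi-1}\lambda^n)$ paths of length $n$.
- There are $\Theta(L^{\chi-1}\lambda^L)$ valid words.
- There are $O(\lambda^ne^{-cn})$ paths of length $n$ with no step inside a dominant component.

Consequently, the probability under $p$ that the run has $n$ consecutive steps outside dominant components is at most
$$L^Ce^{-cn}.\tag{8}$$

#### A.4.1 Homogeneous grammars

Take $n_0=\lceil C\log L\rceil$. Let $p'$ be $p$ conditioned on the states at times $n_0$ and $L-n_0$ being dominant. The run then stays in one component between those times. By (8), $\mathrm{TV}(p,p')\le L^{-5}$.

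Consider prefixes $u$ of length $n_0$ that lead to a dominant state. Let $\mathcal C(u)$ be the component of that state, and choose a vertex $U(u)$ containing it. For a suffix $v$ of length $n_0$, let $\varphi_{\mathcal C}(U,v)$ be the fraction of states of $U\cap\mathcal C$ from which the full automaton accepts $v$. Set it to zero for $U=\emptyset$. Define
$$A_{\mathcal C}=\sum_{u:\,\mathcal C(u)=\mathcal C}\rho(U(u)),\qquad B_{\mathcal C}=\sum_{U,v}\pi(U)\varphi_{\mathcal C}(U,v).$$
Both are $\Theta(\lambda^{n_0})$, because $\chi=1$ and every component lies on an accepting path. Define the chain law
$$\nu(uyv)\propto B_{\mathcal C(u)}\sum_{\mathcal C}A_{\mathcal C}\,\varphi_{\mathcal C}(U(u)y,v).\tag{9}$$

**The marginals agree.** The counts in this step hold up to a factor $1+O(e^{-cL})$, by (4) and (5). In each of them, $n$ is the number of middle letters summed out. Put $Z=\sum_{\mathcal C}A_{\mathcal C}B_{\mathcal C}$.

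A readable prefix $uy_1$ of length $\lceil3L/4\rceil$ has
$$\lambda^n\rho(U(u)y_1)\,B_{\mathcal C(u)}$$
completions in the support of $p'$. Its total weight in (9) is $Z$ times this number.

A suffix $y_2v$ of length $\lceil3L/4\rceil$ has
$$\lambda^n\sum_U\pi(U)\sum_{\mathcal C}A_{\mathcal C}\,\varphi_{\mathcal C}(Uy_2,v)$$
extensions in the support of $p'$. Its total weight in (9) is again $Z$ times this number.

Every interval of length at most $L/2$ lies in one of these two parts. Lemma A.5 therefore applies and gives $\mathrm{TV}(Q_f,\nu)\le2/L$. This also proves the assertion about intervals in case 2.

**Rank one.** There is a single dominant component, and $\varphi_{\mathcal C}$ is the indicator of acceptance. So $\nu=p'$, which proves case 1.

**Rank at least two.** By minimality, some vertex $V$ contains states $s\in\mathcal C$ and $s'\in\mathcal C'$ such that a word $z$ is accepted from $s$ and not from $s'$. The two components may coincide.

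Consider the words $uyv$ with $\mathcal C(u)=\mathcal C'$ that reach the pair $(V,s')$ at time $L-|z|$ and then read $z$. All of them are invalid. By (5), there are at least $c\lambda^L$ of them.

For each such word, one state of $U(u)y\cap\mathcal C$ is carried to $s$ and then accepts. So its weight in (9) is at least $B_{\mathcal C'}A_{\mathcal C}/k\ge c\lambda^{2n_0}$. The total weight in (9) is $(1+o(1))\lambda^{L-2n_0}Z^2=O(\lambda^{L+2n_0})$. Hence $\nu$ gives constant mass to invalid words, which proves case 2.

#### A.4.2 Grammars that are not homogeneous

**Distant outputs are nearly independent.** Each block $\partial f_i/\partial y_j$ is a posterior covariance of vectors of norm at most one. Its operator norm is thus at most one, and it vanishes when $|i-j|>r$.

Start Picard iteration for the sampler at $Y^{(0)}=W$. Token $i$ of $Y^{(n)}$ depends only on the Brownian motions within distance $nr$ of $i$. By induction,
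$$\max_i|Y_T^i-Y_T^{(n),i}|\le T\,\frac{((2r+1)T)^n}{n!}.$$
Take $n=\lceil\sqrt L\rceil$. For $r\le L^{0.49}$ the error is at most $\sigma=e^{-\sqrt L}$, and $nr=o(L)$.

The two processes can round differently only if a token of $Y_T$ is within $\sigma$ of one of at most $K^2$ hyperplanes. Over the last $\sigma$ units of time, the drift moves a token by at most $\sigma$, while the noise has standard deviation $\sqrt\sigma$. Each such event therefore has probability $O(\sqrt\sigma)$.

It follows that, for a bounded number of events $E_j$ on intervals at mutual distance at least $cL$,
$$Q_f\Big(\bigcap_jE_j\Big)=\prod_jQ_f(E_j)+o(1).\tag{10}$$
We will find such events with $p(E_j)\ge c$ and $p(\bigcap_jE_j)=o(1)$. Together with (10), this forces $\mathrm{TV}(Q_f,p)\ge c$. All intervals below start at clock $0$, have length at least $cL$, and lie at distance at least $cL$ from each other and from both ends.

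**Two observations.** Call an occurrence of a word *aligned* if it starts at clock $0$. A uniform path of length $n$ between two states of $\mathcal C$ contains an aligned copy of a fixed $z\in F(\mathcal C)$, except with probability $O(e^{-cn})$. To see this, condition on the states at the ends of blocks of constant length, as in Lemma A.4.

Next, for dominant components, $F(\mathcal C)\subseteq F(\mathcal C')$ implies equality. Otherwise the $\Omega(\lambda^n)$ words of length $n$ in $F(\mathcal C)$ would label paths of $\mathcal C'$ with no aligned copy of some fixed $z\in F(\mathcal C')$. There are only $O(\lambda^ne^{-cn})$ such paths.

**The case $\chi=1$.** Some word $z$ lies in $F(\mathcal C)\setminus F(\mathcal C')$ for two dominant components. Let $E_1$ say that the first interval contains an aligned $z$. Let $E_2$ say that the second interval does not.

With probability $1-o(1)$, the run stays in one dominant component over both intervals, and each such component has probability at least $c$. By the first observation, $p(E_1),p(E_2)\ge c$ and $p(E_1\cap E_2)=o(1)$.

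**The case $\chi\ge2$.** Take $\chi$ intervals. Let $E_j$ say that the word on the $j$-th interval belongs to none of the sets $F(\mathcal C)$.

If every $E_j$ holds, each interval contains a step outside the dominant components. Such steps form an initial segment, a final segment and at most $\chi-1$ intermediate segments. One of these segments must then have length at least $cL$. So (8) gives $p(\bigcap_jE_j)=o(1)$.

To bound $p(E_j)$ from below, fix a chain $\mathcal C_1,\dots,\mathcal C_\chi$ of dominant components along a path. Build a fixed path from a clock-$0$ state of $\mathcal C_1$ in three parts:

1. For each $\mathcal C$ with $F(\mathcal C)\ne F(\mathcal C_1)$, read inside $\mathcal C_1$ an aligned word of $F(\mathcal C_1)\setminus F(\mathcal C)$. Such a word exists by the second observation.
2. Read inside $\mathcal C_1$ an aligned word of minimal nonempty image for $\mathcal C_1$ alone.
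3. Leave $\mathcal C_1$ and continue to $\mathcal C_2$.

By determinism, the exit letter cannot be read inside $\mathcal C_1$ from the current state. By the argument of Lemma A.2(a), it cannot be read from any state of the current minimal image. So the label of this path is not in $F(\mathcal C_1)$. Part 1 excludes all the other sets $F(\mathcal C)$.

The fixed path can be placed at $\Omega(L)$ aligned positions in the $j$-th interval. Each placement has $\Omega(L^{\chi-2}\lambda^L)$ accepting completions along the chain. Different placements give different words, since the time of exit from $\mathcal C_1$ differs. Thus $p(E_j)\ge c$, which proves case 3. ∎

### A.5 Proofs of Theorem 5.2 and Proposition 5.3

Here the automaton is strongly connected and $\nu$ is given by (1).

**Lemma A.6.** *We have $p\le(k+o(1))\nu$ and $\nu(\mathrm{invalid})=h+O(e^{-cL})$. If $S$ avoids $J$ disjoint intervals of length $\ell$, then*
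$$p_S/\nu_S=1+O(\vartheta^J+e^{-cL})$$
*on the support of $\nu_S$.*

*Proof.* Under $\nu$, let $U_L=U_0X$ and $Z=\mathbf 1_{\rm valid}/\varphi(U_L)$. Then $0\le Z\le k$ and $p=Z\nu/\mathbb E_\nu Z$.

Condition on the path outside the $J$ intervals, including their end vertices. This determines $X_S$ and $U_L$. By Lemma A.3, the conditional probability of validity is within $\vartheta^J$ of $\varphi(U_L)$. The conditional mean of $Z$ is thus within $k\vartheta^J$ of $1$.

Taking $J=\lfloor L/\ell\rfloor$ gives $\mathbb E_\nu Z=1+O(e^{-cL})$. Both density bounds follow. It also gives $\nu(\mathrm{valid})=\mathbb E_\nu\varphi(U_L)+O(e^{-cL})$. By (4), the law of $U_L$ is proportional to $\pi\varphi$ up to an exponentially small error, which yields (2). ∎

**Lemma A.7.** *For sufficiently small $\varepsilon$, every denoiser of order at most $\varepsilon L$ with $|f|\le e^{\varepsilon L}$ satisfies $|R_p(f)-R_\nu(f)|\le e^{-cL}$.*

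*Proof.* Put $n=\lfloor\varepsilon L\rfloor$, and fix $t$ and the noise $\xi$. The function
$$H(x)=|f(tg(x)+\sqrt t\,\xi,t)-g(x)|^2$$
on $\Sigma^L$ has order at most $2n$. It is bounded by $4e^{2\varepsilon L}$.

Fix a letter $a_0$, and let $x^A$ agree with $x$ on $A$ and equal $a_0$ elsewhere. Inclusion–exclusion gives
$$H=\sum_SH_S,\qquad H_S(x)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}H(x^A).$$
Each $H_S$ depends only on $x_S$, and it vanishes if $|S|>2n$. Therefore
$$\sum_S\|H_S\|_\infty\le(eL/n)^{2n}\,\|H\|_\infty .$$

If $\varepsilon\le1/(4\ell)$, a set of at most $2n$ positions avoids at least $L/(2\ell)-1$ disjoint intervals of length $\ell$. Lemma A.6 gives $\mathrm{TV}(p_S,\nu_S)\le Ce^{-c_1L}$, where $c_1$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $2\varepsilon\log(e/\varepsilon)+2\varepsilon<c_1/2$. Summing over $S$ and integrating over $\xi$ and $t$ proves the lemma. ∎

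*Proof of Theorem 5.2.* Lemmas A.6 and A.7 verify the hypotheses of Lemma A.5. That lemma gives the total variation bound, and Lemma A.6 then gives the hallucination rate. Applying Lemma A.5 to both $f$ and $m_{\rm loc}$ yields $\|f-m_{\rm loc}\|_\nu\le\sqrt\eta+2/L$. The bound under $p$ follows from $p\le2k\nu$. ∎

*Proof of Proposition 5.3.* The relative entropy identity of A.3 and data processing give
$$\|m^p-m^\nu\|_p^2\le2\,\mathrm{KL}(p\|\nu)\le2\log k+o(1).$$
Also $\|m_{\rm loc}-m^\nu\|_p\le\sqrt{2k}/L$. These two bounds prove the first claim.

For the second, let $t_0=\min\{T,(\log L)/(2\ell)\}$. The Gaussian laws $\mathcal N(\sqrt{t_0}\,g(a),I)$ all have density at least $ce^{-t_0}$ on the unit ball. They therefore share a component of mass $\gamma=c'e^{-t_0}$. So $Y_{t_0}$ can be simulated from $(S,X_S)$, where $S$ omits each position independently with probability $\gamma$.

The number $J$ of completely omitted blocks of length $\ell$ is binomial, with $\lfloor L/\ell\rfloor$ trials and success probability $\gamma^\ell\ge cL^{-1/2}$. Since $Y_{t_0}$ is sufficient for $X$ among the observations up to time $t_0$,
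$$\int_0^{t_0}\mathbb E_p|m^p-m^\nu|^2dt\le2\,\mathbb E_S\,\mathrm{KL}(p_S\|\nu_S)\le C\,\mathbb E\vartheta^J+Ce^{-cL}\le e^{-c\sqrt L}.$$
The triangle inequality completes the proof. ∎

### A.6 Proof of the Training Result, Theorem 5.4

**ReLU kernels satisfy (3).** For unit inputs with inner product $s$, the tangent kernels obey
$$\Theta_1=\Sigma_1=s,\qquad \Sigma_{j+1}=\kappa_1(\Sigma_j),\qquad \Theta_{j+1}=\Theta_j\,\kappa_0(\Sigma_j)+\Sigma_{j+1}$$
(Bietti and Mairal, 2019). Here $\kappa_0(s)=\frac12+\frac1\pi\arcsin s$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=\frac1\pi$, with $\pi$ the usual constant.

All Taylor coefficients are nonnegative and summable. For $j\ge2$, $\Theta_j$ dominates a constant multiple of $s\arcsin s$ coefficient by coefficient. Its coefficients of even degree $n\ge2$ are thus at least $cn^{-3/2}$. A constant bias input replaces $s$ by $(1+s)/2$. After this substitution every coefficient is at least $c\,2^{-n}(n+1)^{-3/2}$, so (3) holds after rescaling.

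**Two inequalities for the flow.** Fix $t$, and write $\mathcal R(\theta)=\mathbb E_p|f_\theta-g(X)|^2$. This function is convex and decreases along the flow, and $\mathcal R(0)\le L$. For every $\theta^*$,
$$\mathcal R(\theta_\tau)\le\mathcal R(\theta^*)+\frac{\|\theta^*\|^2}{2\tau},\qquad |f_{\theta_\tau}|^2\le\|\theta_\tau\|^2\le\tau L.\tag{11}$$
The first follows by integrating $\frac{d}{d\tau}\frac12\|\theta_\tau-\theta^*\|^2\le\mathcal R(\theta^*)-\mathcal R(\theta_\tau)$. The second follows from Cauchy–Schwarz and $\int\|\dot\theta\|^2\le\mathcal R(0)$.

**The flow matches the local denoiser.** Each coordinate of $m_{\rm loc}$ depends on $N=O(\log L)$ real coordinates of $Y$. It is a weighted average of numbers in $[-1,1]$. The weights are nonnegative multiples of $e^{\langle g(v),Y\rangle}$, where $v$ ranges over the words in the window.

If every coordinate of $Y$ has imaginary part at most $1/N$ in absolute value, every weight has argument in $[-1,1]$. On that region the average is analytic and bounded by $1/\cos1<2$.

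Use the variables $z=Y/(\sqrt{t(1+t)}\log L)$. The region then contains the product of $N$ Bernstein ellipses with parameter $\varrho=1+c/\log^3L$. A function analytic and bounded by $B$ on one such ellipse has Chebyshev coefficients at most $2B\varrho^{-j}$ (Trefethen, 2013, Theorem 8.1). Applying this in each variable bounds the tensor coefficients by $2^{N+1}\varrho^{-|\alpha|}$.

Truncate at total degree $n_1=\lceil\log^5L\rceil$. The error on $[-1,1]^N$ is at most
$$2^{N+1}\varrho^{-n_1/2}(1-\varrho^{-1/2})^{-N}\le L^{-5}.$$

Each clipped coordinate of $z$ is $\sqrt{2dL}$ times a coordinate of $u$. The truncation is therefore a polynomial in $u$ of degree $n_1$. The absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$, so those of the truncation sum to $\exp(O(\log^6L))$. A monomial of degree $n$ is represented with parameter norm at most $a_n^{-1/2}$. By (3), all outputs together are represented by some $\theta^*$ with $\|\theta^*\|^2\le\exp(O(\log^{10}L))$.

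Clipping changes the input with probability at most $e^{-c\log^2L}$, and the polynomial remains bounded on clipped inputs. For $\tau\ge\exp(\log^{11}L)$, integrating (11) over $t$ now gives
$$R_p(f_\tau)\le R_p(m_{\rm loc})+L^{-2}.\tag{12}$$

**The high-order part stays small.** Let $n=\lfloor\varepsilon L\rfloor$, and split $f_\tau=f^{\le}+f^{>}$ at tensor degree $n$. The first part has order at most $n$. For $\tau\le\exp(L/\log^4L)$ it is bounded by $\sqrt{\tau L}\le e^{\varepsilon L}$, so Lemma A.7 applies to it.

Let $\mu$ be $p$ or $\nu$, and let $u,u'$ be independent inputs drawn under $\mu$. Bound the operator norm of the second moment of the high-degree features by its Hilbert–Schmidt norm. This gives
$$\mathbb E_\mu|f^{>}|^2\le\|\theta_\tau\|^2\big(\mathbb E\langle u,u'\rangle^{2n}\big)^{1/2}.$$

Since $|v_j|^2\le1/2$, we have
$$0\le\langle u,u'\rangle=1-\frac1{2L}\sum_j|\psi_j-\psi_j'|^2.$$
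Given the two clean words, the summands are independent. The noise in the rescaled input has variance at least $1/(1+T)$, so each summand exceeds $c/\log^3L$ with probability at least $c$. Hence
$$\mathbb E\langle u,u'\rangle^{2n}\le\mathbb E\exp\Big(-\frac nL\sum_j|\psi_j-\psi_j'|^2\Big)\le\exp(-cL/\log^3L).$$

By Cauchy–Schwarz and (11), removing $f^{>}$ changes either loss by at most $CTL(1+\tau)\exp(-cL/\log^3L)$. Together with Lemma A.7, this shows that
$$|R_p(f_\tau)-R_\nu(f_\tau)|\le L^{-3}.\tag{13}$$

By (12) and (13), Lemma A.5 applies with $\eta=L^{-2}$. The three plateau estimates follow as in the proof of Theorem 5.2.

**The limit of long training.** Fix $L$. Polynomials are dense in $L^2$ of the law of $u$, which has compact support. By (11), the loss at each $t$ decreases to the infimum over all functions of $u$.

One such function is $m^p$ evaluated at the clipped input. Its excess loss at each $t$ is at most $4Le^{-c\log^2L}$. Dominated convergence in $t$ gives $\limsup_{\tau\to\infty}\|f_\tau-m^p\|_p\le1/L$, and (7) proves the last claim. ∎
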